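\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}
\title{On Second Order Behavior of Recurrence Times\\ and Maurer's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R_n$ be the recurrence time of a block of length $n$ from a stationary and ergodic source with finite alphabet and entropy rate $H>0$. With no mixing assumption, we prove that $\limsup_n(\E\log R_n-nH)=\Ex-\gamma$, where $\Ex\in[0,\infty]$ is the mutual information between past and future and $\gamma$ is Euler's constant. The same identity holds for non-overlapping blocks. Hence such a source obeys the formula conjectured by Maurer if and only if it is i.i.d. For overlapping blocks the upper limit is a limit when $\Ex<\infty$, but for a generic binary B-process the lower limit is $-\infty$. If the first overlapping recurrence is replaced by the second or any later one, the limit, finite or $+\infty$, exists for every source in the class.
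\end{abstract}

\section{Introduction}
The recurrence time $R_n$ of a source is the distance one has to go into the past to find a copy of the next $n$ symbols. Wyner and Ziv~\cite{WZ} and Ornstein and Weiss~\cite{OW} showed that $\frac1n\log R_n$ converges to the entropy rate $H$ for every stationary and ergodic source with finite alphabet. Finer results have required weak dependence. Kontoyiannis~\cite{Kon} obtained a central limit theorem under mixing conditions. Jain and Bansal~\cite{JB} proved exponential deviation bounds for a class of mixing sources, and proposed an entropy estimator which averages $\frac1n\log R_n$ over many positions. Cuneo and Raqu\'epas~\cite{CR} established the full large deviation principle under decoupling assumptions.

Averaging can reduce the fluctuations of such an estimator, but it leaves the bias $\frac1n\E\log R_n-H$ unchanged. The study of this bias goes back to Maurer~\cite{Maurer}, whose universal test of randomness averages the logarithm of the non-overlapping recurrence time $\bar R_n$. For i.i.d. bits he showed that, in natural units,
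\begin{equation}\label{maurer}
\lim_{n\to\infty}\big(\E\log \bar R_n-nH\big)=-\gamma ,
\end{equation}
and he conjectured that this extends to stationary and ergodic sources. Coron and Naccache~\cite{CN} found that for Markov chains $nH$ has to be replaced by the block entropy $H_n$; see also \cite{CK,Weg}. Abadi and Galves~\cite{AG} proved this corrected formula for $\psi$-mixing sources. Kim~\cite{Kim} proved its overlapping version for sources which are $\psi$-mixing or $\phi$-mixing with summable coefficients. These proofs rest on estimates for the exponential approximation of recurrence times, an approximation which can fail for a general source. In general, Kac's Lemma and the argument of Kontoyiannis (see \cite[Section 2]{Deb}) give
\begin{equation}\label{old}
-\log n-O(1)\le \E\log R_n-nH\le H_n-nH .
\end{equation}

In this paper we treat every stationary and ergodic source with finite alphabet and $H>0$. We show that, for both kinds of recurrence time, the upper limit of the second order term is $\Ex-\gamma$, where $\Ex=\lim(H_n-nH)$ is the excess entropy. This determines exactly which sources satisfy (\ref{maurer}). We also show that the upper limit cannot in general be replaced by a limit, and that for overlapping blocks this defect belongs to the first recurrence alone.

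The case $\Ex<\infty$ contains the mixing classes of \cite{AG,Kim}. For it we use the known principle that equality of hitting and return laws forces both to be exponential~\cite{HSV,HLV,Zwe}. The main difficulty is the case $\Ex=\infty$, where no limit law is available and an unbounded loss on the left of (\ref{old}) really occurs. We measure how badly local word frequencies predict the source. This prediction error at length $n$ enters the bias linearly at much greater lengths, while the loss at length $n$ itself is at most logarithmic in it. A bias of order $1/n$ would therefore force the prediction error to grow like a tower of exponentials, which is impossible.

Section II fixes notation and collects the known results we need. Section III states the theorems, and Section IV proves them. Section V applies them to the estimator of \cite{JB}, and Section VI concludes.

\section{Preliminaries}
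Let $X=\{X_i\}_{i\in\mathbb Z}$ be a stationary process with law $P$ on a finite alphabet $\mathcal A$ of size $a\ge2$. Let $T$ be the shift, so that $X_i\circ T=X_{i+1}$, and let $\F_n=\sigma(X_i:i\le n)$. Logarithms are natural. Put
$$P_n=P(X_1^n),\qquad S_n=-\log P(X_1^n\mid\F_0),\qquad \iota_n=-\log P_n-S_n ,$$
with $S_0=0$. Then $H_n=-\E\log P_n$, $\E S_n=nH$, and $S_{n+m}=S_n+S_m\circ T^n$. The numbers $\E\iota_n=H_n-nH$ increase to the \emph{excess entropy}~\cite{CF}
$$\Ex=I(X_{-\infty}^0;X_1^\infty)\in[0,\infty].$$
Equivalently, $\Ex$ is the relative entropy of $P$ with respect to the product $\Pi$ of the laws of $X_{-\infty}^0$ and $X_1^\infty$. It vanishes if and only if $X$ is i.i.d.

Given $n,d\ge1$, call an integer $r\ge1$ a \emph{match} if $X_{1-rd}^{n-rd}=X_1^n$. Let $R^{(j)}_{n,d}=\tau_1+\dots+\tau_j$ be the $j$th smallest match, and write
$$R_{n,d}=R_{n,d}^{(1)},\qquad R_n=R_{n,1},\qquad \bar R_n=R_{n,n},\qquad R_n^{(j)}=R^{(j)}_{n,1}.$$
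The quantities to be studied are
$$b_n=\E\log R_n-nH,\qquad \bar b_n=\E\log\bar R_n-nH .$$

\noindent{\bf Kac's Lemma \cite{Kac}}\\
Given $X_1^n=w$, the gaps between successive occurrences of $w$ at shifts divisible by $d$ form a stationary sequence, and $\E[R_{n,d};X_1^n=w]\le1$. Only invariance under $T^d$ is needed. Consequently
\begin{equation}\label{kac}
\E[P_nR^{(j)}_{n,d}]\le j,\qquad \E R_{n,d}\le a^n,\qquad \max\{b_n,\bar b_n\}\le\Ex .
\end{equation}

\noindent{\bf Ornstein and Weiss \cite{OW}}\\
If $X$ is ergodic, then $\frac1n\log R_n\to H$ almost surely.

\smallskip
\noindent{\bf Rokhlin and Sinai \cite{RS}}\\
The past tail field $\mathcal T=\bigcap_m\F_{-m}$ of a stationary process with finite alphabet coincides with the future tail field up to null sets.

\smallskip
\noindent{\bf Definition}\\
Suppose that $X$ is ergodic and $\Ex<\infty$. A finite partition in $\mathcal T$ is determined both by the past and by the future, so its entropy is at most $\Ex$. Thus $\mathcal T$ has an atom. By ergodicity, $\mathcal T$ consists of finitely many atoms which $T$ permutes cyclically. Their number $p$ is the \emph{period} of $X$. We label them by a \emph{phase} $c\in\mathbb Z/p\mathbb Z$ with $c\circ T=c+1$. A mixing source has $p=1$.

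\smallskip
\noindent{\bf Observation 1:} If $0\le n<k$ and $v$ is an $\F_n$-measurable word, then
\begin{equation}\label{guess}
\E\big[e^{S_k-S_n}\ind\{X_{n+1}^k=v\}\mid\F_n\big]\le1 .
\end{equation}
Given the past, at most one value of $X_1^k$ makes a given $r$ a match, even if the two blocks overlap. Hence
\begin{equation}\label{crude}
P(R_{k,d}\le m,\ S_k>s)\le me^{-s}.
\end{equation}

\noindent{\bf Observation 2:} If $Z\ge0$ and $\E Z\le1$, then $\E\log^+Z\le\E\log(1+Z)\le\log2$.

\smallskip
Recurrences which overlap the block itself need a separate estimate. Put
$$\zeta_n=(S_n-\log R_n)^+\,\ind\{R_n<n\}.$$
{\bf Lemma 1:} For every stationary source, $n\ge1$ and $t\ge0$, we have $P(\zeta_n>t)\le6e^{-t/2}$. In particular $\E\zeta_n\le12$.\\
The proof is given in the appendix.

\section{Main Theorems}
All sources have finite alphabet. Let $\gamma_j=\gamma-\sum_{i=1}^{j-1}1/i$. Then $-\gamma_j$ is the expected logarithm of a sum of $j$ independent exponential variables of mean one, and $\gamma_1=\gamma$.

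\smallskip
\noindent{\bf Theorem 1:} Let $X$ be stationary and ergodic with $H>0$ and $\Ex<\infty$, and let $p$ be its period. Then for every $j\ge1$,
$$\lim_{n\to\infty}\big(\E\log R_n^{(j)}-nH\big)=\Ex-\gamma_j,\qquad\quad \lim_{n\to\infty}\big(\bar b_n+\log\gcd(n,p)\big)=\Ex-\gamma .$$

\noindent{\bf Theorem 2:} Let $X$ be stationary and ergodic with $H>0$ and $\Ex=\infty$. Then
$$\limsup_{n\to\infty}b_n=\limsup_{n\to\infty}\bar b_n=\infty .$$
Moreover, for each real $B$, the set $\{n\le N:b_n\le B\}$ can be covered by $O(\log^*N)$ intervals of the form $[m,m^6]$. Here $\log^*$ is the iterated logarithm, and the implied constant depends on $X$ and $B$.

\smallskip
Together, these give the main result.

\smallskip
\noindent{\bf Theorem 3 (Second Order Law for Recurrence Times)}\\
For every stationary and ergodic source with $H>0$,
$$\limsup_{n\to\infty}\big(\E\log R_n-nH\big)=\limsup_{n\to\infty}\big(\E\log\bar R_n-nH\big)=I(X_{-\infty}^0;X_1^\infty)-\gamma .$$

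\noindent{\bf Corollary 1:} A stationary and ergodic source satisfies Maurer's formula (\ref{maurer}) if and only if it is i.i.d. and not constant. The same is true with $R_n$ in place of $\bar R_n$.

\smallskip
The upper limit in Theorem 3 is necessary. Recall that a B-process is a stationary coding of an i.i.d. process. Binary B-processes are mixing, and they form a complete metric space $\mathcal B$ under Ornstein's distance $\bar d$ \cite{Shields}.

\smallskip
\noindent{\bf Theorem 4:} On a dense $G_\delta$ subset of $\mathcal B$,
$$\liminf_{n\to\infty}b_n=\liminf_{n\to\infty}\bar b_n=-\infty,\qquad \limsup_{n\to\infty}b_n=\limsup_{n\to\infty}\bar b_n=+\infty .$$

Waiting for one more overlapping recurrence removes this oscillation.

\smallskip
\noindent{\bf Theorem 5:} Let $j\ge2$. For every stationary source and every $n$, we have $\E\log R_n^{(j)}\ge nH-15$. If the source is also ergodic with $H>0$, then
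$$\lim_{n\to\infty}\big(\E\log R_n^{(j)}-nH\big)=\Ex-\gamma_j ,$$
whether $\Ex$ is finite or infinite.

\smallskip
\noindent{\bf Remark 1:} Sources which are $\psi$-mixing, or $\phi$-mixing with summable coefficients, have $\Ex<\infty$ and $p=1$ (see Remark 4 in the appendix). So Theorem 1 contains the limits of the mean found in \cite{AG,Kim}, though not their error estimates.

\smallskip
\noindent{\bf Remark 2:} The condition $H>0$ is needed in Theorem 3. A periodic sequence with least period $p$ has $b_n=\log p=\Ex$ for large $n$.

\section{Proofs}
\noindent{\bf Proof of Theorem 1:}\\
Take either $d=1$ for all $n$ or $d=n$ for all $n$, and restrict $n$ to a sequence along which $q=\gcd(d,p)$ is constant. We first show that
\begin{equation}\label{poisson}
qP_n\cdot(\tau_1,\dots,\tau_j)\ \text{ converges in law to $j$ independent exponentials of mean one.}
\end{equation}
Fix a residue $c_0$ modulo $q$. Let $P'$ be $P$ conditioned on $c\equiv c_0\pmod q$, and let $\Pi'$ be the product of its past and future marginals. The law $P'$ is invariant under $T^d$. It is ergodic for $T^d$, since $T^d$-invariant sets lie in $\mathcal T$ and $T^d$ permutes the atoms with $c\equiv c_0$ transitively.

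Since $\Ex<\infty$, we have $P\ll\Pi$. The phase is a function of the past and also of the future, so $P'\ll\Pi'$. Let $\pi_n=P'(X_1^n)$. By martingale convergence,
$$\pi_n/P_n=qP(c\equiv c_0\mid X_1^n)\to q\qquad P'\text{-a.s.}$$
By the Shannon-McMillan-Breiman Theorem, $n\pi_n\to0$ almost surely under $P'$, and hence under $\Pi'$. It suffices to prove (\ref{poisson}) under $P'$, with $\pi_n$ in place of $qP_n$.

For $s\ge0$, let $r_1<r_2<\cdots$ be the matches greater than $s$, and put
$$V_s=\pi_n\cdot(r_1-s,\ r_2-r_1,\dots,r_j-r_{j-1}).$$
Let $\varphi$ be bounded and Lipschitz on $[0,\infty)^j$. By the Ornstein-Weiss theorem, $P'(R_{n,d}\le2n)\le qP(R_n\le2n^2)\to0$. Under $\Pi'$, given the future, each $r\ge n$ is a match with probability $\pi_n$. Therefore, for each fixed $i\ge0$,
\begin{equation}\label{shift}
\E_{P'}|\varphi(V_0)-\varphi(V_{2n})|\to0,\qquad \E_{\Pi'}|\varphi(V_{2n+i})-\varphi(V_{2n})|\to0 .
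\end{equation}
We claim that for every $\Psi\in L^1(\Pi')$,
\begin{equation}\label{stable}
\E_{\Pi'}\big[\big(\Psi-\E_{\Pi'}[\Psi\mid X_1^\infty]\big)\varphi(V_{2n})\big]\to0 .
\end{equation}
By linearity and density, we may take $\Psi=gh$, where $g$ is a bounded function of the past with mean zero and $h$ is a bounded function of the future. The vector $V_{2n}$ depends only on $X_{-\infty}^{-n}$ and $X_1^n$. So $g$ may be replaced by $\E_{P'}[g\mid\F_{-n}]$. By reverse martingale convergence it may then be replaced, with error $o(1)$, by a mean zero function $\tilde g(c)$ of the phase of the past.

Deleting the last $d$ symbols of the past and reindexing it preserves $\Pi'$. This map changes $c$ to $c-d$, and $V_s$ to $V_{s+1}$ for $s\ge2n$. By (\ref{shift}),
$$\E_{\Pi'}[\tilde g(c)h\varphi(V_{2n})]=\E_{\Pi'}[\tilde g(c-id)h\varphi(V_{2n})]+o(1).$$
Averaging over $0\le i<p$ proves (\ref{stable}), because $\sum_{i<p}\tilde g(c-id)=0$.

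Now take $\Psi=dP'/d\Pi'$, whose conditional mean given the future is $1$. From (\ref{shift}) and (\ref{stable}),
\begin{equation}\label{same}
\E_{P'}\varphi(V_0)-\E_{\Pi'}\varphi(V_{2n})\to0 .
\end{equation}
On the other hand, for $s=2n$ and any word $w$ with $P'(w)>0$, stationarity of the gaps gives
$$\Pi'\big(r_1-s=m,\ (r_i-r_{i-1})_{i=2}^j\in A\mid X_1^n=w\big)=P'(w)\,P'\big(\tau_1\ge m,\ (\tau_i)_{i=2}^j\in A\mid X_1^n=w\big).$$
Hence
\begin{equation}\label{palm}
\E_{\Pi'}\varphi(V_{2n})=\E_{P'}\Big[\pi_n\sum_{m=1}^{\tau_1}\varphi(\pi_nm,\pi_n\tau_2,\dots,\pi_n\tau_j)\Big].
\end{equation}
By Kac's Lemma, $V_0$ is tight under $P'$. Let $(W_1,\dots,W_j)$ be a subsequential limit in law. Take $\varphi(x_1,\dots,x_j)=e^{-zx_1}\varphi_0(x_2,\dots,x_j)$, with $z>0$ and $\varphi_0$ bounded and Lipschitz. Then (\ref{same}) and (\ref{palm}) give
$$\E\big[e^{-zW_1}\varphi_0(W_2,\dots,W_j)\big]=\E\Big[\frac{1-e^{-zW_1}}{z}\,\varphi_0(W_2,\dots,W_j)\Big].$$
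So the left side equals $\E\varphi_0(W_2,\dots,W_j)/(1+z)$. Thus $W_1$ is exponential with mean one and is independent of $(W_2,\dots,W_j)$. The latter vector has the law of $(W_1,\dots,W_{j-1})$, and (\ref{poisson}) follows by induction.

It remains to show that $\log(P_nR^{(j)}_{n,d})$ is uniformly integrable. Its positive part is controlled by (\ref{kac}). For the negative part it is enough to consider $R=R_{n,d}$. On $\F_n$ we have $dP/d\Pi=e^{\iota_n}$. Under $\Pi$, given the future, each $r$ with $rd\ge n$ is a match with probability $P_n$. Hence
$$P(RP_n<e^{-t},\ Rd\ge n,\ \iota_n\le t/2)\le e^{t/2}e^{-t}.$$
If $Rd<n$, then $d=1$ and $-\log(RP_n)\le\iota_n+\zeta_n$. By Lemma 1,
\begin{equation}\label{tail}
P(RP_n<e^{-t})\le P(\iota_n>t/2)+7e^{-t/4}\qquad\forall~t\ge0 .
\end{equation}
Let $\Lambda=dP/d\Pi$. The function $x\mapsto x(\log x-t)^+$ is convex, so Jensen's inequality gives
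$$\sup_n\E(\iota_n-t)^+\le\E_\Pi[\Lambda(\log\Lambda-t)^+].$$
The right side tends to $0$ as $t\to\infty$, because $\Ex<\infty$. With (\ref{tail}), this proves uniform integrability. Therefore
$$\E\log R^{(j)}_{n,d}-H_n+\log q\to-\gamma_j .$$
Since $H_n-nH\to\Ex$, Theorem 1 follows. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 2:}\\
The proof uses four lemmas. Of these, only Lemma 4 needs more than stationarity.

The loss $\log n$ in (\ref{old}) is the cost of specifying the order of magnitude of $R_n$. The first lemma shows that this order may be predicted from information available at the previous occurrence of the block. For $0<\theta\le\frac12$ and $x,\sigma>0$, let
$$\kappa(x,\sigma)=\frac{\theta}{2x}\,e^{-\theta|\log(x/\sigma)|}.$$
As a function of $x$, this is a decreasing probability density on $(0,\infty)$.

\smallskip
\noindent{\bf Lemma 2:} Let $0\le n<k$, $d\ge1$ and $m_0\ge1$. Let $\xi\ge0$ be $\F_n$-measurable, and suppose that
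\begin{equation}\label{pack}
\sum_{r=1}^m(\xi\circ T^{rd})\,\ind\{X_{rd+1}^{rd+n}=u\}\le m\qquad\forall~u\in\mathcal A^n,\ m\ge m_0 .
\end{equation}
Let $\sigma>0$ be $\F_k$-measurable. Put $R=R_{k,d}$ and $\sigma'=\sigma\circ T^{-Rd}$. Then
$$Z=e^{S_k-S_n}\,\xi\,\kappa(R,\sigma')\,\ind\{R\ge m_0,\ Rd\ge k\}$$
satisfies $\E Z\le1$. For $n=0$, the choice $\xi=1$, $m_0=1$ is allowed.

\smallskip
\noindent{\bf Proof:} Fix $r\ge m_0$ with $rd\ge k$. The word $X_{1-rd}^{k-rd}$ and the variable $\sigma\circ T^{-rd}$ are $\F_0$-measurable. By (\ref{guess}) and then stationarity,
$$\E[Z;R=r]\le\E\big[\xi\,\ind\{X_1^n=X_{1-rd}^{n-rd}\}\,\kappa(r,\sigma\circ T^{-rd})\big]=\E[\omega_r\kappa(r,\sigma)],$$
where $\omega_r=(\xi\circ T^{rd})\ind\{X_{rd+1}^{rd+n}=X_1^n\}\ind\{r\ge m_0\}$. By (\ref{pack}), $\sum_{r\le m}\omega_r\le m$ for all $m\ge1$. Since $\kappa$ is decreasing, summation by parts gives
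$$\sum_{r\ge1}\omega_r\kappa(r,\sigma)\le\sum_{r\ge1}\kappa(r,\sigma)\le1 .$$
This proves the lemma. \hfill$\square$

\smallskip
Both $\xi$ and $\sigma$ will be built from local frequencies. Let $M_n=e^{n^3}$ and $\eta_d=1-e^{-d/M_n}$. For $u\in\mathcal A^n$, write $\chi_i=\ind\{X_{i+1}^{i+n}=u\}$ and define
$$f_{n,d}(u)=\frac{a^{-n}}2+\frac{\eta_d}2\sum_{r\ge0}e^{-rd/M_n}\chi_{-(n+r)d}.$$
This is an $\F_0$-measurable probability vector on $\mathcal A^n$. We compare it with the true conditional law by setting
$$D_{n,d}=-\log f_{n,d}(X_1^n)-S_n,\qquad y_n=\E\big[D_{n,1}^+;\ S_n>1\big].$$
Since $\E e^{-D_{n,d}}\le1$ and $f_{n,d}\ge a^{-n}/2$, we have
\begin{equation}\label{Dbounds}
\E D_{n,d}^-\le\log2,\qquad D_{n,d}\le\log(2a^n),\qquad 0\le y_n\le\log(2a^n).
\end{equation}

\noindent{\bf Lemma 3:} The following hold for all large $n$.
\begin{enumerate}
\item For $d\ge1$, $s\in\mathbb Z$ and $u\in\mathcal A^n$,
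$$\big|\log f_{n,d}(u)\circ T^{sd}-\log f_{n,d}(u)\big|\le2a^n|s|d/M_n .$$
\item For $d\le2n^6$, the variable $\xi=1/(16f_{n,d}(X_1^n))$ satisfies (\ref{pack}) with $m_0=M_n^2$.
\item There is a prime $d\in[n^6,2n^6]$ with $\E(D_{n,1}-D_{n,d})^+\le2$.
\end{enumerate}

\noindent{\bf Proof:} Fix $u$. Write $f_s=f_{n,d}(u)\circ T^{sd}$ and $I_s=\chi_{sd}$. Then $a^{-n}/2\le f_s\le1$ and
$$f_{s+1}-f_s=\eta_d\Big(\frac{a^{-n}+I_{s+1-n}}2-f_s\Big).$$
So $|f_{s+1}-f_s|\le\eta_d\le d/M_n$, which gives 1).

For $d\le2n^6$ and large $n$, part 1) gives $f_s\le2f_{s+1}$ and $f_{s+1}\le2f_{s+1-n}$. Hence
$$\log\frac{f_{s+1}}{f_s}\ge\frac{f_{s+1}-f_s}{f_{s+1}}\ge\eta_d\Big(\frac{I_{s+1-n}}{4f_{s+1-n}}-2\Big).$$
Sum this over $n\le s<n+m$. The left side telescopes to at most $\log(2a^n)$, and $\eta_d\ge1/(2M_n)$. So
$$\sum_{r=1}^m\frac{I_r}{f_r}\le8m+8M_n\log(2a^n)\le16m\qquad\forall~m\ge M_n^2 .$$
This is 2).

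For 3) we use the independence of residues modulo distinct primes, a device which also underlies Tao's entropy decrement argument~\cite{Tao}. For large $n$, the prime number theorem provides a set $\mathcal P$ of $n^2$ primes in $[n^6,2n^6]$. Their product $N$ is $e^{O(n^2\log n)}$, so $a^nN/M_n\to0$. Fix $u$ and write $h_d(i)=f_{n,d}(u)\circ T^i$.

For $d\in\mathcal P$, compare the coefficients of each $\chi_l$, using $\eta_d\le d\eta_1$, and then apply 1). This gives
$$\frac1d\sum_{i=0}^{d-1}h_d(i)\le e^{d/M_n}h_1(n+d-1-nd)\le2h_1(0).$$
Again by 1), for $0\le i<N$,
$$\frac{h_d(i)}{h_1(i)}\le\frac{2h_d(i\bmod d)}{h_1(0)} .$$
The Chinese remainder theorem now yields
$$\frac1N\sum_{i=0}^{N-1}\prod_{d\in\mathcal P}\Big(1+\frac{h_d(i)}{h_1(i)}\Big)\le5^{n^2}.$$
Take expectations, use stationarity, and sum over $u$. We obtain
$$\E\prod_{d\in\mathcal P}\Big(1+\frac{f_{n,d}(X_1^n)}{f_{n,1}(X_1^n)}\Big)\le a^n5^{n^2}.$$
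By Jensen's inequality, $\sum_{d\in\mathcal P}\E(D_{n,1}-D_{n,d})^+\le n\log a+n^2\log5\le2n^2$. This proves 3). \hfill$\square$

\smallskip
\noindent{\bf Lemma 4:} If $X$ is ergodic with $H>0$ and $\Ex=\infty$, then $y_n\to\infty$.

\smallskip
\noindent{\bf Proof:} Fix $l$, and for $n>l$ let $g_n$ be the marginal of $f_{n,1}$ on the first $l$ symbols. Then $a^{-l}/2\le g_n\le1$. By the ergodic theorem, $g_n(u)\to g(u)=\frac12(a^{-l}+P(u))$ in probability. By (\ref{guess}), the variable
$$Z=e^{S_n-S_l}f_{n,1}(X_1^n)/g_n(X_1^l)$$
has mean at most $1$. Also $D_{n,1}=-\log g_n(X_1^l)-S_l-\log Z$. By Observation 2,
$$y_n\ge\E[-\log g_n(X_1^l);\ S_n>1]-lH-\log2 .$$
The ergodic theorem gives $S_n/n\to H>0$. So the first term converges to $-\sum_uP(u)\log g(u)$, which is at least $H_l$. Thus $\liminf y_n\ge H_l-lH-\log2$ for every $l$. \hfill$\square$

\smallskip
\noindent{\bf Lemma 5:} There is an absolute constant $C$ with the following property for all large $n$. Suppose that either $d=1$ and $k\ge n^6$, or $d=k$ is the prime of Lemma 3. Then
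\begin{equation}\label{key}
\E\log R_{k,d}-kH\ \ge\ \tfrac23\,y_n-3\log(2+y_k)-C .
\end{equation}

\noindent{\bf Proof:} Write $R=R_{k,d}$ and $\Delta=\log R-S_k$, so that the left side of (\ref{key}) is $\E\Delta$. We apply Lemma 2 twice, both times with
$$\sigma=1/f_{k,1}(X_1^k),\qquad\theta=1/(2+y_k).$$
The shift $T^{-Rd}$ does not change the word $X_1^k$. So part 1) of Lemma 3 gives $|\log(\sigma'/\sigma)|\le\delta$, where $\delta=2a^kRd/M_k$. By (\ref{kac}), $\E\delta\le2ka^{2k}/M_k\le1$. Since $\log(R/\sigma)=\Delta-D_{k,1}$, we get
\begin{equation}\label{kernel}
S_k+\log\kappa(R,\sigma')\ge-\Delta-\theta|\Delta|-U,\qquad U=\theta|D_{k,1}|+\delta+\log\frac2\theta .
\end{equation}
Here $U\ge0$, and by (\ref{Dbounds}),
\begin{equation}\label{U}
\E[U;\ S_k>1]\le\log(2+y_k)+3 .
\end{equation}

We first bound $\Delta^-$. Let $Z_0$ be the variable of Lemma 2 with $0$ in place of $n$, $\xi=1$ and $m_0=1$. If $Rd\ge k$, then (\ref{kernel}) and $\theta\le\frac12$ give $\Delta^-\le2(U+\log^+Z_0)$. If $Rd<k$, then $d=1$ and $\Delta^-=\zeta_k$. If $S_k\le1$, then $\Delta^-\le1$. By (\ref{U}), Observation 2 and Lemma 1,
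\begin{equation}\label{neg}
\E\Delta^-\le2\log(2+y_k)+21 .
\end{equation}

Next we bound $\Delta^+$ from below. Let $Z_1$ be the variable of Lemma 2 with $\xi=1/(16f_{n,d}(X_1^n))$ and $m_0=M_n^2$. Let
$$G=\{S_n>1,\ R\ge M_n^2+k\}\subset\{S_k>1\}.$$
Since $\Delta+\theta|\Delta|\le\frac32\Delta^+$, inequality (\ref{kernel}) shows that on $G$,
\begin{equation}\label{pospath}
D_{n,d}^+\le\tfrac32\Delta^++U+\log^+Z_1+\log16 .
\end{equation}

We check that $G$ fills almost all of $\{S_n>1\}$. Put $s=3n^3+\log k$ and $l=\lfloor k/n\rfloor$, and consider the events
$$A_i=\{S_n\circ T^{in}>1,\ S_k\circ T^{in}\le s\},\qquad0\le i<l .$$
Suppose $A_{i_0}$ is the first of them to occur. Each $A_i$ that occurs contributes more than $1$ to $S_k\circ T^{i_0n}$, so at most $s$ of them occur. By stationarity, $P(A_0)\le s/l$. Together with (\ref{crude}), this gives
$$P(\{S_n>1\}\setminus G)\le\frac sl+(M_n^2+k)e^{-s}=O(n^{-2}),$$
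uniformly in $k\ge n^6$. By (\ref{Dbounds}), $\E[D_{n,1}^+;G]\ge y_n-1$ for large $n$. By the choice of $d$, it follows that $\E[D_{n,d}^+;G]\ge y_n-3$. Integrating (\ref{pospath}) over $G$, we find
\begin{equation}\label{pos}
\tfrac32\E\Delta^+\ge y_n-\log(2+y_k)-10 .
\end{equation}
Inequalities (\ref{neg}) and (\ref{pos}) give (\ref{key}). \hfill$\square$

\smallskip
We can now prove Theorem 2. Fix $B$. By Lemmas 4 and 5, for all large $n$ and all $(k,d)$ as in Lemma 5,
\begin{equation}\label{tower}
\E\log R_{k,d}-kH\le B\quad\Longrightarrow\quad y_k\ge e^{y_n/5}.
\end{equation}
A sequence with $z_0$ large and $z_{i+1}\ge e^{z_i/5}$ satisfies $z_{i+2}\ge e^{z_i}$. So it grows at least like a tower of exponentials of height $\lfloor i/2\rfloor$.

Suppose that $\bar b_k\le B$ for all large $k$. Start from a large $n_0$, and let $n_{i+1}$ be the prime which Lemma 3 attaches to $n_i$. By (\ref{tower}), $y_{n_i}$ grows like a tower. But $n_{i+1}\le n_i^7$, so (\ref{Dbounds}) gives $y_{n_i}=O(n_0^{7^i})$. This contradiction proves that $\limsup\bar b_n=\infty$.

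For overlapping blocks, let $\mathcal N=\{n:b_n\le B\}$. We may assume that $\mathcal N$ is infinite. Take a large $n_0\in\mathcal N$, and let $n_{i+1}$ be the least element of $\mathcal N$ which is at least $n_i^6$. The intervals $[n_i,n_i^6]$ cover $\mathcal N\cap[n_0,\infty)$. By (\ref{tower}), $y_{n_i}$ grows like a tower, and by (\ref{Dbounds}) so does $n_i$. Thus only $O(\log^*N)$ of the $n_i$ are at most $N$. Covering all of $[n_0,N]$ would take on the order of $\log\log N$ such intervals, so $b_n>B$ infinitely often. Theorem 2 is proved. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 3 and Corollary 1:}\\
Theorem 3 follows from Theorems 1 and 2, since $\gcd(n,p)=1$ for infinitely many $n$. A non-constant i.i.d. source has $H>0$, $\Ex=0$ and $p=1$, so it satisfies (\ref{maurer}) by Theorem 1. Conversely, assume (\ref{maurer}). Then $H>0$, for otherwise $\bar b_n\ge0$. Theorem 3 gives $\Ex=0$, so the source is i.i.d. The argument for $R_n$ is the same. \hfill$\square$

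\medskip
\noindent{\bf Proof of Theorem 4:}\\
We first construct stationary binary laws $\nu$, depending on $n$, for which $b_n(\nu)$ or $\bar b_n(\nu)$ is very negative. The starting point is the move-to-front rule of recency rank coding~\cite{Elias}.

Keep a list of $M=2^m$ letters. At each time draw an independent rank $K$, with
$$P(K=l)=\frac1{l\lambda_M},\qquad\lambda_M=\sum_{l=1}^M\frac1l .$$
Output the letter of rank $K$ and move it to the front. Let $Y$ be the stationary output. The past of $Y$ determines the list, so $Y$ has entropy rate $h=H(K)=\E\log K+\log\lambda_M$.

Let $\alpha_l$ be the time since the letter of rank $l$ was last output, with $\alpha_0=0$. In one step $\alpha_l$ becomes $\alpha_l+1$ if $K<l$, and $\alpha_{l-1}+1$ otherwise. Writing $F(l)=P(K\ge l)$, stationarity gives $\E\alpha_l-\E\alpha_{l-1}=1/F(l)$. Hence $\E\alpha_l\le l/F(l)$. Now $R_1(Y)=\alpha_K$, where $K$ is independent of the $\alpha_l$. Also $-\E\log F(K)\le-\int_0^1\log x\,dx=1$. By Jensen's inequality,
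\begin{equation}\label{mtf}
\E\log R_1(Y)-h\le1-\log\lambda_M .
\end{equation}

Encode each letter by its $m$ binary digits with a $1$ added at each end. These codewords have length $\ell=m+2$. Let $n>2\ell$.

For $b_n$, separate the codewords of $Y$ by runs of zeros whose lengths are independent and uniform on $\{n+1,\dots,2n\}$. Let $\nu$ be the stationary version. A codeword and the following run have mean total length $t_n=\ell+(3n+1)/2$. The codewords can be located from the output, so Abramov's formula gives $H(\nu)=(h+\log n)/t_n$.

Each codeword is met by $n+\ell-1$ windows of length $n$, and no window meets two codewords. Each of these windows recurs at the previous appearance of the same letter, within distance $(2n+\ell)R_1(Y)$. Among the windows inside a separating run, the first has $R_n=n+\ell$ and the others have $R_n=1$. Therefore
$$t_nb_n(\nu)\le(n+\ell-1)\big(\E\log R_1(Y)+\log(2n+\ell)\big)+\log(n+\ell)-n(h+\log n).$$
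By (\ref{mtf}), as $n\to\infty$ with $M$ fixed,
\begin{equation}\label{block1}
b_n(\nu)\le\tfrac23(1+\log2-\log\lambda_M)+o(1).
\end{equation}

For $\bar b_n$, use runs of exactly $n-\ell$ zeros, so that $H(\nu)=h/n$. If the window contains a whole codeword, then $\bar R_n=R_1(Y)$. The other positions of the window have total probability less than $\ell/n$, and there $\bar R_n\le R_2(Y)$. As $\E\log R_2(Y)\le2\log M$, we get
\begin{equation}\label{block2}
\bar b_n(\nu)\le1-\log\lambda_M+o(1).
\end{equation}
The constants on the right of (\ref{block1}) and (\ref{block2}) tend to $-\infty$ as $M\to\infty$.

We now use Baire's theorem. We need the following standard facts~\cite{Shields}. Entropy is affine and $\bar d$-continuous. Convergence in $\bar d$ implies weak convergence. Mixing Markov chains of finite order form a dense subset of $\mathcal B$. Stationary codings of independent products of B-processes are B-processes.

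By (\ref{kac}), the affine map $\mu\mapsto\E_\mu\log R_{n,d}$ is weakly continuous on stationary laws. Hence
$$\mathcal U_N=\{\mu\in\mathcal B:\ b_n(\mu)<-N\text{ for some }n\ge N\}$$
is open. To see that it is dense, let $\mu$ be a mixing Markov chain of finite order and let $0<\epsilon<1$. Then $\sup_nb_n(\mu)\le\Ex(\mu)<\infty$. By (\ref{block1}), there are $n\ge N$ and a stationary $\nu$ with
\begin{equation}\label{mix}
(1-\epsilon)b_n(\mu)+\epsilon b_n(\nu)<-N .
\end{equation}
We may assume that $\nu$ is also a mixing Markov chain of finite order. To arrange this, mix $\nu$ with a small multiple of the fair coin measure and pass to a Markov approximation of high order. These approximations converge weakly and do not decrease entropy, so (\ref{mix}) is preserved.

Take independent processes $X\sim\mu$ and $X'\sim\nu$. Take also an independent stationary mixing Markov chain $C$ on $\{0,1\}$ with $P(C_0=1)=\epsilon$. Output $X_i$ when $C_i=0$, and $X_i'$ otherwise. The result is a B-process within $\bar d$-distance $\epsilon$ of $\mu$. Conditioning on $C$ and on both pasts shows that its entropy is at least $(1-\epsilon)H(\mu)+\epsilon H(\nu)$. As the switching probabilities of $C$ tend to zero, its law converges weakly to $(1-\epsilon)\mu+\epsilon\nu$. By (\ref{mix}), it eventually belongs to $\mathcal U_N$.

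The same argument, with (\ref{block2}), applies to $\bar b_n$. On the intersection of all these open dense sets, both lower limits are $-\infty$. A source in this intersection has $H>0$, since otherwise $b_n\ge0$. By Theorem 1 it has $\Ex=\infty$. By Theorem 2 both upper limits are $+\infty$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 5:}\\
Use Lemma 2 with $d=1$, $\theta=\frac12$ and $\sigma=R_k$. Then $R=\tau_1$ and $\sigma'=\tau_2$, the first two gaps of the word $X_1^k$. We have
$$-\log\kappa(\tau_1,\tau_2)=\log4+W,\qquad W=\log\tau_1+\tfrac12|\log(\tau_1/\tau_2)| .$$
Since $\tau_1$ and $\tau_2$ have the same law,
\begin{equation}\label{W}
\E W=\E\log\max\{\tau_1,\tau_2\}\le\E\log R_k^{(j)} .
\end{equation}
Let $Z_0$ be the variable of Lemma 2 for $n=0$, $\xi=1$, $m_0=1$. If $R_k\ge k$, then $S_k-W=\log4+\log Z_0$. If $R_k<k$, then $S_k-W\le\zeta_k$. Hence
\begin{equation}\label{Wneg}
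\E(W-S_k)^-\le\log8+12<15 .
\end{equation}
With (\ref{W}), this proves the first assertion.

When $\Ex<\infty$, the second assertion is part of Theorem 1. Let $\Ex=\infty$ and fix a large $n$. Let $Z_1$ be the variable of Lemma 2 for $\xi=1/(16f_{n,1}(X_1^n))$ and $m_0=M_n^2$. On the event $\{R_k\ge M_n^2+k\}$,
$$D_{n,1}^+\le(W-S_k)^++\log64+\log^+Z_1 .$$
By the Ornstein-Weiss theorem, the probability of this event tends to $1$ as $k\to\infty$. Using (\ref{W}) and (\ref{Wneg}), we obtain
$$\liminf_{k\to\infty}\big(\E\log R_k^{(j)}-kH\big)\ge y_n-20 .$$
Lemma 4 finishes the proof. \hfill$\square$

\section{Estimator for Entropy}
The estimator proposed by Jain and Bansal~\cite{JB} is
$$J_n(X)=\frac1{Q(n)}\sum_{i=1}^{Q(n)}\frac{\log R_n(T^iX)}n ,$$
where $Q(n)$ is a deterministic sequence of positive integers.

\smallskip
\noindent{\bf Proposition 1:} Let $X$ be stationary and ergodic with $H>0$, and let $Q(n)$ be arbitrary. The bias of $J_n$ is $O(1/n)$ if and only if $\Ex<\infty$. In that case
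$$\E J_n=H+\frac{\Ex-\gamma}n+o\Big(\frac1n\Big),\qquad\E[2J_{2n}-J_n]=H+o\Big(\frac1n\Big).$$

\noindent{\bf Proof:} By stationarity, $\E J_n-H=b_n/n$ and $\E[2J_{2n}-J_n]-H=(b_{2n}-b_n)/n$. Now apply Theorems 1 and 2. \hfill$\square$

\smallskip
Thus, when $\Ex<\infty$, the leading bias can be removed without knowing $\Ex$. The fixed correction $J_n+\gamma/n$ removes it only for i.i.d. sources.

\smallskip
\noindent{\bf Remark 3:} Inequality (\ref{tail}) uses only stationarity. For an exponentially $\phi$-mixing source, combine it with (\ref{kac}) and with (\ref{phitail}) below. This shows that $P(|\log(R_nP_n)|>t)$ decays exponentially in $t$, uniformly in $n$. If the source also has exponential rates for entropy, taking $t$ proportional to $n$ recovers the large deviation property proved in \cite{JB}.

\section{Conclusion}
For every stationary and ergodic source with finite alphabet and positive entropy, the second order term of the mean logarithmic recurrence time has upper limit $\Ex-\gamma$. Among these sources, Maurer's formula therefore characterizes independence. The first recurrence can oscillate without bound, while all later overlapping recurrences obey a true limit law. We do not know whether the sparseness statement of Theorem 2 has an analogue for non-overlapping blocks. It would also be of interest to find the exact size of the exceptional set for overlapping blocks.

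\section*{Appendix}
\noindent{\bf Remark 4:} We verify the claim of Remark 1. For $1\le g<n$, let
$$\iota_{n,g}=\log\frac{P(X_{g+1}^n\mid\F_0)}{P(X_{g+1}^n)} .$$
Then $\iota_n\le\iota_{n,g}-\log P(X_1^g\mid X_{g+1}^n)$. The second term on the right has mean at most $g\log a$, and it exceeds $g(1+\log a)$ with probability at most $e^{-g}$.

If $\psi(g)<\infty$, then $\iota_{n,g}\le\log(1+\psi(g))$, so $\Ex<\infty$. For a $\phi$-mixing source, let $A=\{\iota_{n,g}>\log2\}$. Then $\Pi(A)\le P(A)/2$. Also $P(A)-\Pi(A)\le\phi(g)$, because $\phi$ dominates the coefficient of absolute regularity~\cite{Bradley}. Hence
\begin{equation}\label{phitail}
P\big(\iota_n>g(1+\log a)+\log2\big)\le e^{-g}+2\phi(g).
\end{equation}
This also holds for $g\ge n$, since $\iota_n\le-\log P_n$. So $\sum_g\phi(g)<\infty$ implies $\Ex<\infty$. In both cases the source is mixing, so $p=1$.

\medskip
\noindent{\bf Proof of Lemma 1:}\\
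Let $K=4e^{t/2}$ and $m=\lfloor n/K\rfloor$, so that $m\le n/4$. If $\zeta_n>t$ and $R_n>m$, then $R_n<n$ and $S_n>t+\log(n/K)$. By (\ref{crude}), this has probability at most $Ke^{-t}$.

Now suppose that $\zeta_n>t$ and $r=R_n\le m$. Then $S_n>t$, and $X_{1-r}^n$ has period $r$. There are two cases.

Suppose first that $X_{1-2m}^n$ has period $r$. By the theorem of Fine and Wilf~\cite{FW}, if a word of length $2m$ has periods $r,r'\le m$, then it has period $\gcd(r,r')$. So $X_{1-2m}^0$ has at most one continuation of length $n$ which preserves a period at most $m$. The probability that $X_1^n$ equals this continuation and that $S_n>t$ is at most $e^{-t}$.

Otherwise, for some $i\in[1-2m,0]$, the following event occurs:
$$B_i=\{\text{for some }r\le m,\ X_{i+1}^{i+n}\text{ has period }r\text{ and }X_i\ne X_{i+r}\}.$$
If $0<i'-i\le n-2m$, then $B_i$ and $B_{i'}$ are disjoint. Indeed, if both occurred, with periods $r$ and $r'$, we would have
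$$X_{i'}=X_{i'+r}=X_{i'+r+r'}=X_{i'+r'} ,$$
contrary to the definition of $B_{i'}$. By stationarity, $P(B_i)\le1/(n-2m+1)\le2/n$. So this case has probability at most $4m/n\le4/K$.

Adding the three bounds gives $P(\zeta_n>t)\le Ke^{-t}+e^{-t}+4/K\le6e^{-t/2}$. \hfill$\square$

\end{document}
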